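\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\bm 1}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Polynomial-Depth QAOA Solves MaxCut on Regular Bipartite Graphs\\
and Nearly Solves It on Nearly Bipartite Regular Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Quantum Approximate Optimization Algorithm (QAOA) is now understood exactly on the ring of disagrees. On regular bipartite graphs of higher degree it can fail at logarithmic depth, and Farhi, Gamarnik and Gutmann asked how well it does once it sees the whole graph. We answer this at polynomial depth, for the standard cost operator, mixer and initial state. One explicit sequence of angles finds a maximum cut of every unweighted regular bipartite graph on $n$ vertices with high probability. On expanders the guarantee survives frustration. If a regular graph has normalized spectral gap at least $\ell$ and its best cut contains a fraction $1-\varepsilon$ of the edges, the QAOA cuts an expected fraction $1-O_\ell(\varepsilon+n^{-1/2})$. In this case the angles depend on the graph through a single eigenvalue. The proof uses a structure of the ring that does not need free fermions: on every regular graph the QAOA can simulate a sum-of-squares Hamiltonian that joins its initial state to the cost operator. For frustrated instances we replace the spectral gap along most of this path by a virial inequality, which limits how fast low-lying energy levels can rise. The polynomials have large degree and the instances are classically tractable, so no quantum speedup is claimed.
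\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Most rigorous knowledge of the QAOA \cite{FGG} concerns two extremes. At small depth each edge feels only a small neighborhood, and performance can be computed locally. At unbounded depth the algorithm can imitate adiabatic evolution and reaches the optimum. An efficient quantum computer can work between these extremes, at a depth polynomial in the number $n$ of vertices. There the light cone covers the graph and the adiabatic gap is usually out of control, so worst-case guarantees are scarce.

The ring of disagrees, MaxCut on an even cycle, is solved at every depth. Kol, Ben-Shahar, Sulimany and Englund \cite{Kol}, and independently Marwaha \cite{Marwaha}, proved the conjecture of Farhi, Goldstone and Gutmann that the best ratio at depth $p$ is $(2p+1)/(2p+2)$ when $2p+2\le n$. From $p=n/2$ onward the ratio is one \cite{Marwaha,Rabinovich}. These results rest on the splitting of the ring into independent two-level systems.

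The even ring is the connected regular bipartite graph of degree two. The splitting is lost at degree three, and regular bipartite graphs then become the standard examples on which the shallow QAOA fails \cite{BKKT,FGG20}. On random bipartite $d$-regular graphs its ratio is at most $\frac12+O(d^{-1/2})+o(1)$ as long as $(d-1)^{2p}<n^c$ for a fixed $c<1$. Farhi, Gamarnik and Gutmann, who proved this, end by asking how close to the optimum the QAOA gets at greater depth \cite{FGG20}.

Here we show that polynomial depth suffices to find the optimum on every regular bipartite graph. We then treat instances with no perfect cut. On every regular expander whose optimum is $1-\varepsilon$, the same construction achieves
\begin{equation}
  1-O(\varepsilon+n^{-1/2}),
\end{equation}
with a constant that depends only on the spectral gap. Apart from the last term, this is the form of the semidefinite-programming guarantees for expanders \cite{AKKSTV,MM}. The angles are given in closed form, and no ancillas, warm start or training are used.

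\section{QAOA on regular graphs}\label{sec:review}

\subsection{The algorithm and the instances}

It costs nothing to allow weights and signs. A \emph{regular instance} on $n\ge2$ vertices consists of a symmetric nonnegative matrix $W$ with zero diagonal and all row sums equal to one, together with signs $s_{jk}=s_{kj}=\pm1$. Put $A_{jk}=s_{jk}W_{jk}$. An assignment $\sigma\in\{\pm1\}^n$ satisfies the edge $jk$ if $\sigma_j\sigma_k=s_{jk}$, so the satisfied fraction of the weight is
\begin{equation}
  \val(\sigma)=\frac12+\frac{\sigma^\tp A\sigma}{2n}.
\end{equation}
For MaxCut on a $d$-regular graph, $W$ is the adjacency matrix divided by $d$ and every sign is $-1$. We list eigenvalues in decreasing order, call $1-\lambda_2(W)$ the \emph{spectral gap}, and write $\mu=\lambda_1(A)$.

With Pauli operators $X_j,Y_j,Z_j$, the cost operator, mixer and depth-$p$ state are
\begin{equation}
  H_C=-\sum_{j<k}A_{jk}Z_jZ_k,\qquad B=\sum_jX_j,\qquad
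  |\bm\gamma,\bm\beta\rangle=e^{-i\beta_pB}e^{-i\gamma_pH_C}\cdots e^{-i\beta_1B}e^{-i\gamma_1H_C}|+\rangle^{\otimes n}.
\end{equation}
The output $\sigma$ is obtained by measuring every $Z_j$. Our normalization of $H_C$ differs from the usual one by the factor $d$, which only rescales $\bm\gamma$.

\subsection{Earlier work and the open gap}

Worst-case ratios at small depth are known for cubic graphs \cite{FGG,WurtzLove}. Convergence as $p\to\infty$ goes back to Ref.~\cite{FGG}. Tsvelikhovskiy \cite{Tsv} showed that the optimum is reached exactly at some finite depth, by an argument that does not bound that depth. We know of no earlier polynomial bound that covers all regular bipartite graphs, or even all cubic ones.

Several of our ingredients are old. The XY chain in a transverse field, which is generated by the two operators of the ring, has a special line in its phase diagram \cite{BarouchMcCoy}. On this line it has product ground states \cite{KTM} and is equivalent to a kinetic Ising model \cite{PeschelEmery}. Such factorization also occurs in general spin arrays \cite{Cerezo}. Adiabatic preparation of GHZ states in XY models was studied numerically in Ref.~\cite{Oh}. The passage from Markov-chain gaps to adiabatic state preparation is due to Aharonov and Ta-Shma \cite{ATS}, and our gap estimate uses the path encoding of Jerrum and Sinclair \cite{JS}. The beginning of our path is a spin version of the bifurcation of a Kerr parametric oscillator \cite{Goto}.

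For satisfiable instances the task is to combine these ideas inside the QAOA. Frustration is a separate difficulty. The product ground states disappear, and the perturbation is extensive while the gap of the unperturbed path is at most of order $1/n$. Our main technical contribution, Lemma~\ref{lem:virial}, controls the evolution without a gap.

\section{Main results}\label{sec:results}

For a positive integer $T$ let $p=2T^3$ and $\tau_m=m/T^3$. For $m=1,\dots,T^3$ set
\begin{equation}\label{eq:angles}
  \gamma_{2m-1}=\frac{(1+\tau_m)^2}{2T^2},\qquad
  \beta_{2m-1}=\frac\pi4,\qquad
  \gamma_{2m}=\frac{(1-\tau_m)^2}{2T^2},\qquad
  \beta_{2m}=-\frac\pi4-\frac{\mu(1-\tau_m^2)}{2T^2}.
\end{equation}
In the following statements $a$ is a sufficiently large absolute constant, which we have not tried to optimize.

\begin{theorem}[Exact solution]\label{thm:exact}
Suppose that a regular instance has an assignment $\sigma\in\{\pm1\}^n$ with $A\sigma=\mu\sigma$, and that $\mu-\lambda_2(A)\ge g$ for some $g\in(0,1]$. Let $\rho\in(0,1)$ and $T\ge(n/(g\rho))^a$. Then the QAOA with angles \eqref{eq:angles} outputs one of the optimal assignments $\pm\sigma$ with probability at least $1-\rho$.
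\end{theorem}

\begin{corollary}
For $T\ge(n^5/\rho)^a$, the angles \eqref{eq:angles} with $\mu=1$ find a maximum cut of every unweighted regular bipartite graph on $n$ vertices with probability at least $1-\rho$.
\end{corollary}

Indeed, on a bipartite graph $A=-W$ is conjugate to $W$ by the signs of a bipartition. Each connected component therefore has $\mu=1$ and $g\ge n^{-3}$, since the spectral gap is at least the inverse of the product of diameter and volume \cite{Chung}. The circuit factorizes over components, and we apply Theorem~\ref{thm:exact} to each with failure probability $\rho/n$. The ring shows that a depth polynomial in $n$ is necessary here.

\begin{theorem}[Frustrated expanders]\label{thm:robust}
For every $\ell\in(0,1]$ there is a constant $C_\ell$ with the following property. Take any regular instance with spectral gap at least $\ell$, and write $\max_\sigma\val(\sigma)=1-\varepsilon$. For $T\ge n^a$, the output of the QAOA with angles \eqref{eq:angles} satisfies
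\begin{equation}
  \mathbb E\,\val(\sigma)\ge1-C_\ell\,(\varepsilon+n^{-1/2}).
\end{equation}
\end{theorem}

The degree is arbitrary, and the frustrated edges may be placed adversarially. For $\varepsilon\ge n^{-1/2}$ the theorem gives a constant-factor approximation to the minimum \emph{unsatisfied} weight. The only information about the instance in the angles is $\mu$. An error $\Delta\mu$ changes the state by at most $nT|\Delta\mu|$, so inverse-polynomial precision is enough. One can either compute $\mu$ or try polynomially many values.

\section{The proof}\label{sec:proof}

We first identify the evolution that the angles simulate. A gap estimate then proves Theorem~\ref{thm:exact}. For Theorem~\ref{thm:robust} we use a gap only on an initial segment of length $O(1/n)$, and afterwards confine the state below a moving energy barrier. For an operator $O$ and a vector $\zeta$ we write $O[\zeta]=\langle\zeta,O\zeta\rangle$.

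\subsection{A hidden sum of squares}\label{sec:sos}

Let $b_j=|+\rangle\langle-|_j$ and $\nu_j=b_j^\dagger b_j$. Then $X_j=1-2\nu_j$, $Y_j=i(b_j-b_j^\dagger)$ and $Z_j=b_j+b_j^\dagger$. For $\tau\in[0,1]$ define
\begin{equation}
  \phi_j=b_j+\tau b_j^\dagger .
\end{equation}
These operators have norm one, commute with each other, and obey
\begin{equation}\label{eq:algebra}
  \phi_j^2=\tau,\qquad[\phi_j,\phi_k^\dagger]=\delta_{jk}(1-\tau^2)X_j,\qquad
  b_j^\dagger\phi_j=\nu_j\le\phi_j^\dagger\phi_j .
\end{equation}
For a real matrix $J$ write $(J\phi)_j=\sum_kJ_{jk}\phi_k$. The matrix $L=\mu I-A$ satisfies $0\le L\le2$, and we put
\begin{equation}\label{eq:H}
  H(\tau)=\sum_j\phi_j^\dagger(L\phi)_j=\sum_j(L^{1/2}\phi)_j^\dagger(L^{1/2}\phi)_j\ge0 .
\end{equation}
This expression is monotone in $L$. The norms of $H$ and of its $\tau$-derivatives $H'$, $H''$ are at most $4n$.

Since $2\phi_j=(1+\tau)Z_j-i(1-\tau)Y_j$, and $L$ is symmetric with constant diagonal, expansion gives
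\begin{equation}\label{eq:expand}
  2H(\tau)=(1+\tau)^2H_C+(1-\tau)^2e^{i\pi B/4}H_Ce^{-i\pi B/4}-\mu(1-\tau^2)B+\mu n(1+\tau^2).
\end{equation}
Here conjugation by $e^{i\pi B/4}$ turns each $Z_jZ_k$ into $Y_jY_k$. The initial state is annihilated by $H(0)$. At the other end $H(1)$ is diagonal, and
\begin{equation}\label{eq:val}
  \val=\frac{1+\mu}2-\frac{H(1)}{2n}.
\end{equation}

Let $\psi(r)$ solve
\begin{equation}\label{eq:evolution}
  i\,\partial_r\psi=H(r/T)\,\psi,\qquad\psi(0)=|+\rangle^{\otimes n},\qquad0\le r\le T .
\end{equation}
By \eqref{eq:expand}, layers $2m-1$ and $2m$ of \eqref{eq:angles} are, up to a phase, a first-order product formula for $\exp(-iH(\tau_m)/T^2)$. They reproduce \eqref{eq:evolution} over a time $T^{-2}$ with error $O(n^2/T^4)$. The QAOA state is therefore within $O(n^2/T)$ of $\psi(T)$, up to a phase, and it suffices to study $\psi$. This state stays in the \emph{even sector} $\prod_jX_j=1$.

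\subsection{Slow evolution}\label{sec:slow}

The following adiabatic statement will be used both with and without a gap. It holds on the full space and on the even sector.

\begin{lemma}\label{lem:slow}
Let $F(\tau)$ be a smooth Hermitian family on an interval $\mathcal I\subseteq[0,1]$, commuting with $H(\tau)$. Let $\Lambda\ge4n$ bound $\|F'\|$ and $\|F''\|$. Suppose that for all $\tau\in\mathcal I$, all real $E$ and all $\xi$,
\begin{equation}\label{eq:hyp}
  F'(\tau)[\xi]\le\Lambda\,\|\xi\|\,\|(H(\tau)-E)\xi\| .
\end{equation}
Then $F(r/T)[\psi(r)]$ increases by at most $O(\Lambda^2T^{-1/2})$ as $r/T$ crosses $\mathcal I$.
\end{lemma}

\begin{proof}
Since $[F,H]=0$, the increase is $T^{-1}\int F'(r/T)[\psi(r)]\,dr$. Take a smooth real function $h$ supported in $[-\sqrt T,\sqrt T]$ with $\int h^2=1$ and $\int(h')^2=O(1/T)$. For $r_0\in T\mathcal I$ at distance at least $\sqrt T$ from both ends, set
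\[
  \xi_E=(2\pi)^{-1/2}\int e^{iEr}\,h(r-r_0)\,\psi(r)\,dr .
\]
Integration by parts shows that $(H(r_0/T)-E)\xi_E$ is the Fourier transform of
\[
  h(r-r_0)\,\big(H(r_0/T)-H(r/T)\big)\psi(r)-ih'(r-r_0)\,\psi(r),
\]
whose $L^2$ norm is $O(\Lambda T^{-1/2})$. Apply \eqref{eq:hyp} to $\xi_E$ and integrate over $E$. Plancherel's identity and Cauchy--Schwarz give
\[
  \int h(r-r_0)^2\,F'(r_0/T)[\psi(r)]\,dr\le O(\Lambda^2T^{-1/2}).
\]
Replacing $F'(r_0/T)$ by $F'(r/T)$ costs at most $\Lambda T^{-1/2}$. Now integrate over $r_0$ and divide by $T$. The times within $2\sqrt T$ of the ends contribute a further $O(\Lambda T^{-1/2})$.
\end{proof}

\paragraph{The gapped case.}
Suppose that on $\mathcal I$ the even sector has a unique ground state, with projector $P$ and gap at least $\Delta\in(0,1]$. Take $F=1-P$. Perturbation theory gives $\|P'\|=O(n/\Delta)$ and $\|P''\|=O(n^2/\Delta^2)$. The operator $P'$ has no diagonal blocks with respect to $P$, so $F'[\xi]\le2\|P'\|\,\|P\xi\|\,\|F\xi\|$. One of the last two factors is at most $2\|(H-E)\xi\|/\Delta$. Thus Lemma~\ref{lem:slow} applies with $\Lambda=O(n^2/\Delta^2)$, and the probability of leaving the ground state is
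\begin{equation}\label{eq:gapped}
  O\big(n^4\Delta^{-4}T^{-1/2}\big).
\end{equation}

\subsection{The gap along the factorizing line}\label{sec:exact}

Conjugation by a product of operators $X_j$ fixes $B$ and the initial state and relabels the outputs. In both theorems we may therefore assume that an optimal assignment is the all-ones vector $\one$.

\begin{lemma}\label{lem:gap}
Under the hypotheses of Theorem~\ref{thm:exact}, for every $\tau\in[0,1]$ the even sector has a unique ground state and a gap of at least $2g/n^2$. At $\tau=1$ this state is the equal superposition of the assignments $\pm\one$.
\end{lemma}

\begin{proof}
By continuity we may take $\tau>0$. Let $|S\rangle$ have $|-\rangle$ on the set $S$ and $|+\rangle$ elsewhere. Put $\pi(S)=\tau^{|S|}$ and write an even vector as $\xi=\sum_{|S|\text{ even}}\pi(S)^{1/2}f(S)|S\rangle$. For a set $O$ of odd size,
\begin{equation}\label{eq:flip}
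  \langle O|\phi_j\xi\rangle=\tau^{(|O|+1)/2}f(O\triangle\{j\}).
\end{equation}
Let $\Omega$ be the vector with $f=1$. Then $\phi_j\Omega$ does not depend on $j$, and $L\one=0$ gives $H\Omega=0$. At $\tau=1$, $\Omega$ is proportional to the stated superposition.

Since $L\ge g(I-\one\one^\tp/n)$,
\[
  H[\xi]\ge\frac gn\sum_{j<k}\|(\phi_j-\phi_k)\xi\|^2\ge\frac gn\,\mathcal D,\qquad
  \mathcal D=\sum_{\{S,S'\}:\,|S\triangle S'|=2}\min\{\pi(S),\pi(S')\}\,|f(S)-f(S')|^2 .
\]
For the second inequality let $|S|\ge|S'|$, choose $j\in S\setminus S'$, and use \eqref{eq:flip} with $O=S\setminus\{j\}$.

Join two even sets $S_1,S_2$ by flipping the elements of $S_1\triangle S_2$ two at a time, in increasing order. This takes at most $n/2$ steps. Fix a directed step, and let $S$ be one of its two endpoints of largest size. A pair $(S_1,S_2)$ whose path uses this step is determined by the even set $U=S_1\triangle S_2\triangle S$: the set $U$ gives $S_1\triangle S_2$, and the step shows which elements have already been flipped. Moreover $\pi(S_1)\pi(S_2)=\pi(S)\pi(U)$. The pairs using the step thus have total weight at most $\pi(S)\|\Omega\|^2$. For $\xi\perp\Omega$, Cauchy--Schwarz along the paths yields
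\[
  \|\xi\|^2=\frac1{2\|\Omega\|^2}\sum_{S_1,S_2}\pi(S_1)\pi(S_2)\,|f(S_1)-f(S_2)|^2\le\frac n2\,\mathcal D .\qedhere
\]
\end{proof}

Theorem~\ref{thm:exact} follows from Lemma~\ref{lem:gap}, Eq.~\eqref{eq:gapped} and the product-formula error $O(n^2/T)$.

\subsection{The collective mode of a frustrated expander}\label{sec:mode}

We turn to Theorem~\ref{thm:robust}. From now on the constants in $O(\cdot)$ and $\lesssim$ may depend on $\ell$, and any further dependence is shown by a subscript. By enlarging $C_\ell$ we may assume that $\varepsilon$ is small and $n$ is large in terms of $\ell$.

Since $\one$ is optimal, $A=W-2W_{\rm b}$, where $W_{\rm b}$ holds the weights of the violated edges and $\one^\tp W_{\rm b}\one=\varepsilon n$. Hence $1-2\varepsilon\le\mu\le1$. With $L_0=I-W$ and $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:perturb}
  \|L-L_0\|\le4,\qquad\|L-L_0\|_F^2\lesssim\varepsilon n .
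\end{equation}
Choose a real vector $u$ with $Lu=0$, $\|u\|^2=n$ and $u^\tp\one\ge0$, and let $\Pi=I-uu^\tp/n$.

\begin{lemma}\label{lem:spectral}
We have $L\ge(\ell/8)\Pi$ and $\sum_j(u_j^2-1)^2\lesssim\varepsilon n$. In particular $\sum_ju_j^4\lesssim n$.
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|_q$ is the $L^q$ norm for the uniform probability measure on vertices, and $|f|$ is the entrywise absolute value. Take a two-dimensional real subspace with an $L^2$-orthonormal basis $f_1,f_2$. The average over $\vartheta$ of $\|f_1\cos\vartheta+f_2\sin\vartheta\|_1$ is at most $2\sqrt2/\pi$. So the subspace contains an $f$ with $\|f\|_2=1$ and $\|f\|_1^2\le8/\pi^2$. For this vector
\[
  f^\tp(I-A)f\ge|f|^\tp L_0|f|\ge\ell n(1-8/\pi^2)\ge\ell n/6 .
\]
Thus $\lambda_2(A)\le1-\ell/6$, which gives the first claim for small $\varepsilon$.

Let $v=u-\one$. From $\one^\tp L\one\le2\varepsilon n$ and the first claim, both $\|v\|_2^2$ and $\|L\one\|_2^2$ are $O(\varepsilon)$. The entries of $L\one$ are bounded by $2$, so $\|L\one\|_4^4\lesssim\varepsilon$. Put $W_1=(I+W)/2$. The identity $\mu v=Av-L\one$ implies the entrywise bound
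\[
  |v|\le W_1|v|+\varepsilon|v|+|L\one| .
\]
The matrix $W_1^k-\one\one^\tp/n$ has norm at most $(1-\ell/2)^k$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz--Thorin interpolation its norm on $L^4$ is at most $1/2$ for some $k=k(\ell)$. Iterating the entrywise bound $k$ times gives
\[
  \|v\|_4\le\|v\|_1+(\tfrac12+k\varepsilon)\|v\|_4+k\|L\one\|_4 .
\]
Hence $\|v\|_4^4\lesssim\varepsilon$, and $(u_j^2-1)^2\le2v_j^4+8v_j^2$ finishes the proof.
\end{proof}

Split $\phi$ into its component along $u$ and the remainder:
\begin{equation}
  z=\frac1n\sum_ju_j\phi_j,\qquad\eta_j=(\Pi\phi)_j=\phi_j-u_jz,\qquad w=z^2-\tau .
\end{equation}
For every real $n\times n$ matrix $J$ and every vector $\alpha$, the bound $\|\phi_j\|\le1$ and the commutator in \eqref{eq:algebra} give, respectively,
\begin{equation}\label{eq:adjoint}
  \sum_j\|(J\phi)_j^\dagger\alpha\|^2\le n\|J\|^2\|\alpha\|^2,\qquad
  \sum_j\|(J\phi)_j^\dagger\alpha\|^2\le\|J\|_F^2\|\alpha\|^2+\sum_j\|(J\phi)_j\alpha\|^2 .
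\end{equation}
Summing $\phi_j^2=\tau$ over $j$ shows that $nw=-\sum_j\eta_j^2$. Cauchy--Schwarz, the first bound in \eqref{eq:adjoint} with $J=\Pi$, and Lemma~\ref{lem:spectral} then give
\begin{equation}\label{eq:coercive}
  n\|w\zeta\|^2\le\sum_j\|\eta_j\zeta\|^2\lesssim H[\zeta]\qquad\text{for all }\zeta .
\end{equation}
In words, the collective mode $z$ sits in a double well with minima at $\pm\sqrt\tau$ and a height of order $\tau^2n$. We will also use $\sum_j\|(L\phi)_j\zeta\|^2\le2H[\zeta]$ without further comment.

\subsection{The start of the path}\label{sec:start}

\begin{lemma}\label{lem:start}
Fix $M\ge1$. There is $c_M>0$ such that, if $\varepsilon$ is small and $n$ is large in terms of $M$ and $\ell$, then for $0\le\tau\le M/n$ the even sector has a unique ground state and a gap of at least $c_M/n$. The ground energy is $O(\varepsilon\tau^2n)$, with a constant independent of $M$.
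\end{lemma}

\begin{proof}
Let $\Phi_\pm$ be the normalized product states $\bigotimes_j(|+\rangle\pm\sqrt\tau\,u_j|-\rangle)$. They satisfy $\|(\phi_j\mp\sqrt\tau\,u_j)\Phi_\pm\|\le\tau|1-u_j^2|$. Since $Lu=0$, Lemma~\ref{lem:spectral} gives $H[\Phi_\pm]\lesssim\varepsilon\tau^2n$. For large $n$ we have $\tau u_j^2\lesssim Mn^{-1/2}$ and hence $\tau u_j^2\le1$, so $\langle\Phi_+,\Phi_-\rangle\ge0$. The even trial vector $\Phi_++\Phi_-$ proves the bound on the ground energy.

It now suffices to show that $H[\xi]\ge2c_M/n$ for every even unit vector $\xi$ orthogonal to $|+\rangle^{\otimes n}$, with $c_M$ independent of $\varepsilon$. Write $H[\xi]=h/n$ and assume $h\le1$. Put
\[
  b=n^{-1/2}\sum_ju_jb_j,\qquad N=\sum_j\nu_j,\qquad
  N_\perp=N-b^\dagger b=\sum_j\hat b_j^\dagger\hat b_j,\qquad\hat b_j=\sum_k\Pi_{jk}b_k .
\]
Since $\hat b_j=\eta_j-\tau\hat b_j^\dagger$, Eq.~\eqref{eq:coercive} gives $N_\perp[\xi]=O_M(1/n)$. Let $\xi_k$ be the component of $\xi$ with $N=k$. Because $b$ commutes with $\hat b_j$ and $b^\dagger b\le N$, we have $N_\perp[b\xi_k]\le(k-1)N_\perp[\xi_k]$. Applying $b^\dagger b=N-N_\perp$ twice, we obtain
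\begin{equation}\label{eq:sector}
  k(k-1)\|\xi_k\|^2\le\|b^2\xi_k\|^2+2(k-1)N_\perp[\xi_k] .
\end{equation}
Next, $nw=(b+\tau b^\dagger)^2-n\tau$ and $bb^\dagger\le N+1$. So \eqref{eq:coercive} implies
\begin{equation}\label{eq:pairs}
  \|(b^2-n\tau)\xi\|\lesssim\sqrt h+\tau\|(N+2)\xi\| .
\end{equation}
The right side is $O_M(1)$ because $N\le n$. Summing \eqref{eq:sector} over $k$ gives $\|N\xi\|=O_M(1)$. Two things follow. First, at least half of the weight of $\xi$ lies in sectors $k\le k_M$, for a constant $k_M$. Second, the right side of \eqref{eq:pairs} is $O_M(\sqrt h+1/n)$, so for $k\ge2$
\[
  \|\xi_k\|\le M\|\xi_{k-2}\|+O_M(\sqrt h+n^{-1/2}).
\]
Since $\xi_0=0$ and only even $k$ occur, $h$ is bounded below by a positive constant for large $n$.
\end{proof}

\subsection{The keystone: a virial inequality}\label{sec:keystone}

The height of the double well grows like $\tau^2$. We now show that, for small $\tau$, levels deep inside the wells grow strictly more slowly, apart from a term due to frustration. The only input is that commutators with $H$ have zero expectation in an eigenstate. The operators placed in these commutators serve the analysis alone and are never implemented.

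\begin{lemma}\label{lem:virial}
There are $\delta_0\in(0,1)$ and $C_1>0$, depending only on $\ell$, with the following property. Let $0<\tau\le1-1/n$. Let $\xi$ be a unit vector with $E=H[\xi]$ and $\|(H-E)\xi\|\le n^{-100}$. Put
\[
  E_*=\tau^2n,\qquad E_1=\varepsilon E_*+\tau,\qquad\cE=E+E_1,\qquad\delta=\cE/E_* .
\]
If $\delta\le\delta_0$, then
\begin{equation}\label{eq:virial}
  \tau H'[\xi]\le\big(\tfrac54+C_1\tau\big)E+C_1E_1 .
\end{equation}
\end{lemma}

The proof occupies the rest of this subsection. Note that $\varepsilon\le\delta$ and $1/(n\tau)\le\delta$, so $\tau$ and $\delta$ are both at least $1/n$. Set
\[
  t=\sqrt\tau,\qquad x=z/t,\qquad y=x^2-1=w/\tau .
\]
Let $\kappa\in(0,1)$ be a constant to be chosen at the end. The symbol $\cR$ stands for any quantity of absolute value at most
\begin{equation}\label{eq:R}
  O(\sqrt\kappa)\,\cE+O_\kappa\Big((t+\sqrt\delta)\,\cE+\sqrt{\cE E_1}\Big).
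\end{equation}
We will prove that $\tau H'[\xi]\le E+\cR$.

We compute as if $H\xi=E\xi$. Every polynomial in $x$ below is fixed and has degree at most six, while $\|x\|\le\sqrt n$ and $1-\tau^2\ge1/n$. The terms dropped in this way are therefore $O_\kappa(n^{-50})$, and are absorbed by the error terms that we keep.

\paragraph{Norms.}
Define $|\zeta|_H=(H[\zeta]/E_*)^{1/2}$ and $\|\zeta\|_+=\|\zeta\|+|\zeta|_H$. For every $\zeta$,
\begin{equation}\label{eq:norms}
  \|y\zeta\|\lesssim|\zeta|_H,\qquad\|x\zeta\|\lesssim\|\zeta\|_+,\qquad
  \sum_j\|\phi_j\zeta\|^2\lesssim\tau n\|\zeta\|_+^2,\qquad
  \sum_ju_j^2\|\nu_j\zeta\|^2\lesssim\tau n\|\zeta\|_+^2 .
\end{equation}
The first bound is \eqref{eq:coercive}. For the second, $\|[x,x^\dagger]\|\le1/(n\tau)\le1$ gives
\[
  \|x\zeta\|^2\le\|\zeta\|\,\|x^\dagger x\zeta\|\le\|\zeta\|\big(\|x^2\zeta\|+\|x\zeta\|\big),
\]
and $x^2=1+y$. The third follows from $\sum_j\|\phi_j\zeta\|^2=\tau n\|x\zeta\|^2+\sum_j\|\eta_j\zeta\|^2$. For the fourth, $\|\nu_j\zeta\|$ is at most both $\|\zeta\|$ and $\|\phi_j\zeta\|$, so
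\[
  \|\nu_j\zeta\|^2\le2\tau u_j^2\|x\zeta\|^2+2\|\zeta\|\,\|\eta_j\zeta\| .
\]
Multiply by $u_j^2$, sum, and use Cauchy--Schwarz with $\sum_ju_j^4\lesssim n$.

\paragraph{Commutators.}
Put $\theta_j=u_j/(nt)$, so that $x=\sum_j\theta_j\phi_j$. By \eqref{eq:algebra} and $\sum_ju_j(L\phi)_j=0$,
\begin{equation}\label{eq:Hx}
  [H,x]=-(1-\tau^2)\sum_j\theta_jX_j(L\phi)_j=2(1-\tau^2)\sum_j\theta_j\nu_j(L\phi)_j .
\end{equation}
For a polynomial $f=f(x)$, moving all powers of $x$ to the right gives
\[
  [H,f]=2(1-\tau^2)\sum_{k\ge1}\sum_j\frac{\theta_j^k}{k!}\,\ad_{\phi_j}^{\,k-1}(\nu_j)\,(L\phi)_j\,f^{(k)} .
\]
Apply Cauchy--Schwarz in $j$. For $k=1$ use either the last bound in \eqref{eq:norms} or $\sum_ju_j^2\|\nu_j\alpha\|^2\le n\|\alpha\|^2$. For $k\ge2$ use $\sum_j\theta_j^{2k}\le\sum_j\theta_j^4\lesssim\delta^2/n$. The result, for every vector $\alpha$, is
\begin{equation}\label{eq:comm}
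  |\langle\alpha,[H,f]\xi\rangle|\lesssim(1-\tau^2)\,\min\{\tau\|\alpha\|_+,\,t\|\alpha\|\}\;d_f,\qquad
  d_f=|f'\xi|_H+\delta\sum_{k\ge2}|f^{(k)}\xi|_H .
\end{equation}

\paragraph{Moments.}
We claim that if $y^k$ divides $f$, with $k\in\{0,1,2\}$, then
\begin{equation}\label{eq:moments}
  \|f\xi\|\lesssim\delta^{k/2},\qquad|f\xi|_H\lesssim\delta^{(k+1)/2}.
\end{equation}
The identity $H[f\xi]=E\|f\xi\|^2+\langle f\xi,[H,f]\xi\rangle$, together with \eqref{eq:comm} and $\tau/E_*\le\delta$, gives
\begin{equation}\label{eq:recursion}
  |f\xi|_H^2\lesssim\delta\,\|f\xi\|^2+\delta\,\|f\xi\|_+\,d_f .
\end{equation}
Induction on the degree, using \eqref{eq:recursion} and $\|x\zeta\|\lesssim\|\zeta\|_+$, shows that $\|f\xi\|_+\lesssim1$ for every $f$. Then \eqref{eq:recursion} gives the case $k=0$. For $k=1,2$ the polynomials $f$, $f/y$ and $f'$ are divisible by $y^{k-1}$. The previous case and the first bound in \eqref{eq:norms} give $\|f\xi\|_+\lesssim\delta^{k/2}$ and $d_f\lesssim\delta^{k/2}$. Now \eqref{eq:recursion} proves the claim.

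\paragraph{Following the two wells.}
The first commutator accounts for the motion of the two minima in opposite directions. To tell them apart we use
\[
  s(x)=\tfrac18(15x-10x^3+3x^5),\qquad s'=\tfrac{15}8y^2,\qquad1-xs=-\tfrac12y+\tfrac18y^2(1-3y).
\]
The equation $\langle\xi,[H,x^\dagger s]\xi\rangle=0$ reads $\langle[H,x]\xi,s\xi\rangle=\langle x\xi,[H,s]\xi\rangle$. By \eqref{eq:comm} and \eqref{eq:moments} the right side is $O((1-\tau^2)\tau\delta^{3/2})$. Insert \eqref{eq:Hx} on the left and multiply by $n\tau/(2(1-\tau^2))$:
\begin{equation}\label{eq:displace}
  \sum_j\big\langle(L\phi)_j\xi,\,tu_j\nu_js\,\xi\big\rangle=O(\sqrt\delta\,\cE).
\end{equation}
Differentiating \eqref{eq:H} gives $\tau H'[\xi]=2\re\sum_j\langle(L\phi)_j\xi,\tau b_j^\dagger\xi\rangle$. Subtract twice the real part of \eqref{eq:displace}, and use $\nu_j=b_j^\dagger\phi_j$ and $\phi_j=tu_jx+\eta_j$. This yields
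\begin{equation}\label{eq:four}
  \tau H'[\xi]=2\re\sum_j\Big\langle(L\phi)_j\xi,\;
  b_j^\dagger\Big(-\frac w2+\frac\tau8y^2(1-3y)+\tau(1-u_j^2)xs-tu_j\eta_js\Big)\xi\Big\rangle+\cR .
\end{equation}
The second term in the parentheses contributes $O(\sqrt\delta\,\cE)$, by \eqref{eq:moments}. The third contributes $O(\sqrt{E\,\varepsilon E_*})$, by Lemma~\ref{lem:spectral}.

For the fourth term, separate the vertices with $u_j^2\le2+\kappa/\tau$ from the others. At each of the others we have $\|\eta_js\xi\|\lesssim1+t|u_j|$, $\tau u_j^2\le\tau^2u_j^4/\kappa$ and $u_j^4\le4(u_j^2-1)^2$. Therefore
\[
  \sum_j\tau u_j^2\|\eta_js\xi\|^2\lesssim(\tau+\kappa)\,\cE+\varepsilon E_*/\kappa ,
\]
and the fourth term also contributes $\cR$.

In the first term write $b_j^\dagger=\phi_j^\dagger-\tau b_j$. The part with $\tau b_j$ is $O(\tau\cE)$ by \eqref{eq:coercive}. With the notation $q_J=\sum_{jk}J_{jk}\phi_j\phi_k$, we have shown
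\begin{equation}\label{eq:main}
  \tau H'[\xi]=-\re\langle w\xi,q_L\xi\rangle+\cR .
\end{equation}

\paragraph{Quadratic forms.}
Let $\tilde q_J=q_J-z^2\,u^\tp Ju=z\,u^\tp(J+J^\tp)\eta+\eta^\tp J\eta$. This is linear in $J$ and unchanged under transposition of $J$. We need two bounds:
\begin{equation}\label{eq:quad}
  \|\tilde q_J\xi\|\lesssim\|J\|\,\tau n\sqrt\delta,\qquad
  |\langle w\xi,\tilde q_J\xi\rangle|\lesssim\big(n^{-1/2}\|J\|_F+t\|J\|\big)\,\cE .
\end{equation}
By \eqref{eq:coercive} and \eqref{eq:moments}, the term containing $z$ sends $\xi$ to a vector of norm $O(t\|J\|\tau n\sqrt\delta)$. Since $\|w\xi\|\lesssim\tau\sqrt\delta$, this term obeys both bounds. For the other term,
\[
  |\langle\alpha,\eta^\tp J\eta\,\xi\rangle|^2\lesssim E\sum_j\|(J^\tp\Pi\phi)_j^\dagger\alpha\|^2 .
\]
The first inequality in \eqref{eq:adjoint} gives the first bound. The second inequality, with $\alpha=w\xi$ and $\sum_j\|\eta_jw\xi\|^2\lesssim\tau^2\cE$, gives the second.

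\paragraph{The meeting matrix.}
A direct estimate of \eqref{eq:main} gives $O(E)$ with a constant depending on $\ell$, whereas we need a constant below $2$. The loss comes from short-range correlations of pairs of excitations, and a second commutator removes it.

Start two independent continuous-time random walks with jump rates $W$ at $j$ and $k$. Let $G_{jk}$ be the expectation of $e^{-\kappa r}$ at their first meeting time $r$. The matrix $G$ is symmetric, with entries in $[0,1]$ and unit diagonal. Conditioning on the first jump gives
\begin{equation}\label{eq:lyap}
  L_0G+GL_0+\kappa G=D,\qquad\text{hence}\qquad G=\int_0^\infty e^{-\kappa r}e^{-rL_0}De^{-rL_0}\,dr,
\end{equation}
where $D$ is diagonal with $D_{jj}=\kappa+2-2(WG)_{jj}\in[0,3]$. The integral shows that the row sums and the norm of $G$ are at most $3/\kappa$, and that $\|(I-\one\one^\tp/n)G\|\le3/\ell$. Consequently
\begin{equation}\label{eq:G}
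  \|\kappa G\|_F\le3+3\kappa\sqrt n/\ell,\qquad
  \tr(GLG)\le\tfrac12\tr D+O_\kappa(\sqrt\varepsilon\,n).
\end{equation}
For the second bound, multiply the first equation in \eqref{eq:lyap} by $G$, take the trace, and use $\tr(GD)=\tr D$ and \eqref{eq:perturb}.

\paragraph{Dressing the pairs.}
Let $K=G-I$ and $Q=q_K-\tau u^\tp Ku=\tilde q_K+w\,u^\tp Ku$. By \eqref{eq:quad}, $\|Q\xi\|=O_\kappa(\tau n\sqrt\delta)$. Because $K$ is symmetric with zero diagonal,
\[
  [H,Q]=-2(1-\tau^2)\sum_jX_j(K\phi)_j(L\phi)_j .
\]
Substituting $X_j=1-2\nu_j$ in $\langle\xi,[H,w^\dagger Q]\xi\rangle=0$ gives
\[
  \langle w\xi,q_{KL}\xi\rangle=2\sum_j\big\langle\nu_jw\xi,(K\phi)_j(L\phi)_j\xi\big\rangle
  -\frac{\langle[H,w]\xi,Q\xi\rangle}{2(1-\tau^2)} .
\]
Here $\|(K\phi)_j\|\le3/\kappa$, and $\sum_j\|\nu_jw\xi\|^2\le\sum_j\|\phi_jw\xi\|^2\lesssim\tau\cE$ by \eqref{eq:norms} and \eqref{eq:moments}. So the sum is $O_\kappa(t\cE)$. By \eqref{eq:comm}, the last term is $O(\tau t\sqrt\delta\,\|Q\xi\|)=O_\kappa(t\cE)$. Since $q_{GL}=q_L+q_{KL}$, Eq.~\eqref{eq:main} becomes
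\begin{equation}\label{eq:dressed}
  \tau H'[\xi]=\Gamma+\cR,\qquad\Gamma=-\re\langle w\xi,q_{GL}\xi\rangle .
\end{equation}

\paragraph{Two estimates of $\Gamma$.}
Put $V=\frac12(\tr D)\|w\xi\|^2$. Since $Lu=0$ we have $q_{GL}=\tilde q_{GL}$, and \eqref{eq:lyap} gives
\[
  2q_{GL}=\tilde q_D-\tilde q_{\kappa G}+2\tilde q_{G(L-L_0)} .
\]
The last two terms contribute $\cR$ to $\Gamma$, by \eqref{eq:quad}, \eqref{eq:G}, \eqref{eq:perturb} and $n^{-1/2}\le t$. From $\phi_j^2=\tau$,
\[
  \tilde q_D=-(\tr D)\,w+\tau x^2\sum_jD_{jj}(1-u_j^2).
\]
The sum on the right is $O(\sqrt\varepsilon\,n)$, so its contribution is $O(\sqrt{\cE\,\varepsilon E_*})$. Hence
\begin{equation}\label{eq:first}
  \Gamma=V+\cR .
\end{equation}

On the other hand, $q_{GL}=\sum_j(L^{1/2}G\phi)_j(L^{1/2}\phi)_j$. Apply $|\langle\alpha,\zeta\rangle|\le\frac12(\|\alpha\|^2+\|\zeta\|^2)$ to each term, and then the second inequality in \eqref{eq:adjoint} with $J=L^{1/2}G$. With \eqref{eq:G} this gives
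\begin{equation}\label{eq:second}
  2\Gamma\le E+\tr(GLG)\,\|w\xi\|^2+O_\kappa(1)\sum_j\|\phi_jw\xi\|^2\le E+V+\cR .
\end{equation}
Subtracting \eqref{eq:first} from \eqref{eq:second} and using \eqref{eq:dressed}, we obtain $\tau H'[\xi]\le E+\cR$.

Finally, choose $\kappa$ and then $\delta_0$ so that the terms with $\sqrt\kappa$ and $\sqrt\delta$ in \eqref{eq:R} are each at most $\cE/16$. By the inequality of arithmetic and geometric means, the other two terms are at most $\cE/16+O(\tau\cE)$ and $\cE/16+O(E_1)$. This proves \eqref{eq:virial}. \hfill$\square$

\subsection{The moving barrier}\label{sec:barrier}

Define an energy threshold
\begin{equation}
  \Theta(\tau)=C_2\,e^{C_1\tau}\big(\varepsilon\tau^2n+\tau^{3/2}n^{1/2}\big),\qquad
  \text{so that}\qquad\frac{\tau\Theta'}{\Theta}\ge\frac32+C_1\tau .
\end{equation}
The constants are chosen in the following order. Take $C_2\ge8C_1$ so large that the bound on the ground energy in Lemma~\ref{lem:start} is at most $\Theta/2$. For $\tau\ge M/n$ and $E\le\Theta$, the parameter of Lemma~\ref{lem:virial} satisfies $\delta\lesssim\varepsilon+M^{-1/2}$. Fix $M$ so large, and take $\varepsilon$ so small, that this is at most $\delta_0$. Last, take $\varepsilon$ small and $n$ large enough for Lemma~\ref{lem:start} with this $M$. All these choices depend only on $\ell$.

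\paragraph{Levels cannot cross the threshold upward.}
Let $M/n\le\tau\le1-1/n$ and $\hat H=H/\Theta$. Let $\xi$ be a unit vector with $E=H[\xi]\in[\Theta/2,\Theta]$ and $\|(H-E)\xi\|\le n^{-100}$. Since $\Theta\ge C_2E_1$, Lemma~\ref{lem:virial} gives
\begin{equation}\label{eq:inward}
  \tau\Theta\,\hat H'[\xi]=\tau H'[\xi]-\frac{\tau\Theta'}{\Theta}E\le-\frac E4+C_1E_1\le0 .
\end{equation}

\paragraph{The state stays below it.}
Fix a smooth compactly supported function $\chi$ that equals $1$ on $[0,\frac12]$, is nonincreasing on $[0,\infty)$, and vanishes on $[1,\infty)$. Put $F=1-\chi(\hat H)$. Writing $\chi(v)=\int\hat\chi(k)e^{ikv}dk$, we have
\[
  F'=-\int ik\,\hat\chi(k)\int_0^1e^{ikr\hat H}\,\hat H'\,e^{ik(1-r)\hat H}\,dr\,dk .
\]
As $\tau\ge1/n$ and $\Theta\gtrsim1/n$, the norms of $F'$ and $F''$ are $O(n^{c})$ for an absolute constant $c$. For a unit vector $\xi$ with $E=H[\xi]$, replacing $\hat H$ by $E/\Theta$ in the two exponentials gives
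\[
  F'[\xi]=-\chi'(E/\Theta)\,\hat H'[\xi]+O(n^c)\,\|(H-E)\xi\| .
\]
If $\|(H-E)\xi\|\le n^{-100}$, the first term is nonpositive by \eqref{eq:inward}. Otherwise $F'[\xi]\le n^{100}\|F'\|\,\|(H-E)\xi\|$ holds trivially. The choice $E=H[\xi]$ minimizes $\|(H-E)\xi\|$, so \eqref{eq:hyp} holds for all $E$, with $\Lambda=O(n^{c+100})$.

\paragraph{From the barrier to the cut.}
Let $T\ge n^a$ with $a$ large. By Lemma~\ref{lem:start} and \eqref{eq:gapped}, at $\tau=M/n$ the state $\psi$ has weight $1-O(1/n)$ on the even ground state, which $F$ annihilates. By Lemma~\ref{lem:slow}, $F[\psi]=O(1/n)$ still holds at $\tau=1-1/n$. At that moment
\[
  H[\psi]\le\Theta+\|H\|\,F[\psi]\lesssim\varepsilon n+\sqrt n .
\]
The remaining interval changes the energy by at most $\|H'\|/n\le4$. Equation~\eqref{eq:val}, the bound $\mu\ge1-2\varepsilon$ and the product-formula error $O(n^2/T)$ now give Theorem~\ref{thm:robust}. \hfill$\square$

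\section{Conclusion}\label{sec:conclusion}

The ring of disagrees is not special in being solved by the QAOA at polynomial depth. The same holds, with high probability and with a single angle sequence, for every unweighted regular bipartite graph of a given size. This includes the graphs that defeat the algorithm at logarithmic depth. On regular expanders the guarantee degrades only linearly with the frustration, up to an additive $O(n^{-1/2})$.

What carries over from the ring is the identity \eqref{eq:expand}. It holds on every graph, and for regular instances the hypotheses of our theorems make its low-energy states controllable. Once frustration is present, the proof does not follow the ground state beyond the start of the path. It uses only the fact that low-lying levels rise more slowly than the well that contains them. This mechanism may be useful in other approximate optimization problems where no gap is available.

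Three questions remain open. Our depth is a large polynomial, while on expanders the locality obstruction rules out only logarithmic depth. Regularity is used to make the top eigenvector nearly flat, and we do not treat irregular graphs. Finally, without expansion several collective modes compete. Controlling them could lead to a worst-case guarantee on all regular graphs, comparable to that of spectral partitioning \cite{Trevisan}.

\end{document}
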